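# Thompson Sampling with a Shared Seed for Matroid Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matroid bandit, an agent repeatedly selects a basis of a matroid, such as $K$ out of $L$ items or a spanning tree, and observes the rewards of the selected items. The minimax regret of this problem is known only for special matroids. Moreover, no algorithm is known to be both minimax optimal and asymptotically optimal, even for selecting $K$ out of $L$ items. We settle both questions. First, we design TS-Matroid, an anytime algorithm that makes one greedy call per round. Like the cascading bandit algorithm of Zhong, Cheung and Tan, it perturbs all items with a single random number. Its regret is $O(\Gamma_T)$, where $\Gamma_T$ is an explicit function of the horizon $T$ and of the minimum-norm point of the base polytope. Next, we show that the same algorithm attains the exact asymptotic constant for Gaussian and Bernoulli rewards. Finally, we prove an $\Omega(\Gamma_T)$ lower bound. This determines the minimax regret up to a universal constant for every matroid and every horizon.

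## 1 Introduction

Many online systems choose several items at a time under a structural constraint. A recommender fills $K$ slots, an advertiser respects a quota in each category, and a network operator maintains a spanning tree. The *matroid bandit* of Kveton et al. (2014) covers all three. In each round, the agent selects a basis of a known matroid of rank $K$ on $L$ items, and observes and collects the rewards of the selected items.

There are two standard notions of optimality. An algorithm is *minimax optimal* if its worst-case regret is within a constant factor of the best possible. It is *asymptotically optimal* if, on each fixed instance, the coefficient of $\log T$ in its regret is the smallest possible. When $K=1$, the minimax rate is known and one algorithm can have both properties. For larger $K$, two questions are, to our knowledge, open. What is the minimax regret of a given matroid? Can it be attained together with the asymptotic constant?

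**Main Contributions.** First, we design TS-Matroid and bound its regret. Let $x$ be the point of minimum Euclidean norm in the convex hull of the indicator vectors of the bases. The regret is at most a universal constant times

$$
\Gamma_T=\sum_{i:\,x(i)\le 1/2}\min\Big\{Tx(i),\sqrt{Tx(i)}\Big\}+\sum_{i:\,x(i)>1/2}(1-x(i))\min\Big\{T,\sqrt{T\log_2\tfrac1{1-x(i)}}\Big\}.
$$

The design comes from TS-Cascade (Zhong et al., 2021), which builds the Thompson samples of all items from one Gaussian seed. Sharing the seed helps us in two ways. Large perturbations occur in few rounds, however many items there are, and this removes the usual logarithmic factor. Also, one event makes a whole group of underestimated optimal items optimistic at once. Each of them is then either played or displaced by a distinct overestimated item.

Next, we prove that TS-Matroid is asymptotically optimal, allowing ties among the means. Here sharing creates a difficulty, since a large seed could insert several poor items at once and evict valuable ones. We show that the expected number of such rounds is bounded.

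Finally, we prove that every algorithm has worst-case regret $\Omega(\Gamma_T)$, on every matroid and for every $T\ge1$.

We always have $\Gamma_T\le\sqrt{KLT}$, and the gap can be polynomial. For example, take the spanning trees of an $n$-clique in which two vertices are also joined by a path of $n^2$ edges. Then $x=2/n$ on the clique and $x=1-n^{-2}$ on the path. For $T\ge n$, the minimax regret is $\Theta(n^{3/2}\sqrt T)$, whereas $\sqrt{KLT}=\Theta(n^2\sqrt T)$.

**Literature Review.** Anantharam et al. (1987) found the asymptotic constant for uniform matroids, that is, for selecting any $K$ of $L$ items. Komiyama et al. (2015) attained it with Thompson sampling. Talebi and Proutiere (2016) found and attained the constant for general matroids with Bernoulli rewards, and a recent preprint studies the number of matroid queries this requires (arXiv:2612.34328).

On the worst-case side, Kveton et al. (2014) proved an $O(\sqrt{KLT\log T})$ bound. The adversarial algorithm of Audibert et al. (2014) gives $O(\sqrt{KLT})$, which is tight for partition matroids with equal blocks. The closest work is Zimmert et al. (2019). Their upper bound adapts to the action set and has the same two regimes as $\Gamma_T$, balanced by one global parameter. They show that it is tight for uniform matroids, but give neither a lower bound for each matroid nor the exact asymptotic constant. Chen and Honda (2026) give a polynomial-time best-of-both-worlds algorithm for matroids. For $K=1$, minimax and asymptotic optimality were combined by Ménard and Garivier (2017), Lattimore (2018) and Jin et al. (2022).

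A common seed also appears in Agrawal et al. (2017) and Vaswani et al. (2020). Our analysis borrows the waiting-time argument of Agrawal and Goyal (2017) and the thresholding argument of Audibert and Bubeck (2009). Charging the delay of an optimal arm to its competitors resembles the analysis of Lattimore (2018).

**Outline.** Section 2 defines the model. Section 3 presents the algorithm and its worst-case analysis. Section 4 proves asymptotic optimality, and Section 5 proves the lower bound. Section 6 lists remaining questions. The appendices contain standard tools and the deferred proofs.

## 2 Problem Setup

Let $M$ be a matroid on $[L]=\{1,\dots,L\}$ with rank function $\mathrm{rk}$ and rank $K$. A set is *coindependent* if it is disjoint from some basis. Items that lie in no basis or in every basis do not affect the regret, so we assume that there are none. For a vector $u$, we write $u(A)=\sum_{i\in A}u(i)$. The letter $C$ denotes universal constants.

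The reward vectors $W_1,W_2,\dots$ are i.i.d. with unknown mean $w\in[0,1]^L$. Their coordinates may be dependent. In round $t$, the agent selects a basis $S_t$ and observes $W_t(i)$ for $i\in S_t$. With $S^*$ a basis of maximum weight, the regret is

$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big[w(S^*)-w(S_t)\big].
$$

We treat two reward models, each with a divergence $d$ satisfying $d(u,v)\ge(u-v)^2/2$.

- **(G)** Each $W_t(i)-w(i)$ is $1$-sub-Gaussian, and $d(u,v)=(u-v)^2/2$.
- **(B)** Each $W_t(i)$ lies in $[0,1]$, and $d$ is the Bernoulli KL divergence on $[0,1]^2$.

An instance is *canonical* if its coordinates are independent, and are unit-variance Gaussian in (G) or Bernoulli in (B).

**Greedy bases.** Given $u\in(\mathbb R\cup\{\infty\})^L$, order the items by decreasing $u$, breaking ties by index. For $F\subseteq[L]$, let $\mathrm{Gr}(u,F)$ be the set of items that are not spanned by $F$ together with their predecessors. This is the greedy basis of the contraction $M/F$. It has $K-\mathrm{rk}(F)$ items and shrinks as $F$ grows. Adding a maximal independent subset of $F$ to it gives a basis of $M$. We fix $S^*=\mathrm{Gr}(w,\emptyset)$.

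**Light and heavy items.** The minimum-norm point $x$ can be computed in polynomial time. It satisfies the following identity (Fujishige, 1980), which we reprove in Appendix B.1:

$$
\mathrm{rk}(D)=x(D)\quad\text{for every set }D=\{i:x(i)\le c\}.\tag{2.1}
$$

In particular, $0<x(i)<1$ for all $i$. We call $i$ *light* if $x(i)\le1/2$ and *heavy* otherwise, and we define three quantities.

| | $m(i)$ | $h(i)$ | $b(i)$ |
|---|---|---|---|
| light | $x(i)$ | $1/x(i)$ | $1$ |
| heavy | $1-x(i)$ | $\log_2\frac1{1-x(i)}$ | $h(i)$ |

Note that $h(i),b(i)\ge1$. With $\tau(i)=\min\{1,\sqrt{h(i)/T}\}$, we have

$$
\Gamma_T=T\sum_{i=1}^L m(i)\tau(i).
$$

**Lemma 2.1.** *Let $g$ be a nonnegative nondecreasing function.*

*(a) Let $I$ be the set of light items and $A\subseteq I$ independent, or let $I$ be the set of heavy items and $A\subseteq I$ coindependent. Then $\sum_{i\in A}g(h(i))\le\sum_{i\in I}m(i)g(h(i))$.*

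*(b) If $A\subseteq[L]$ is coindependent, then $\sum_{i\in A}\frac{b(i)}{h(i)}g(h(i))\le\sum_{i=1}^Lm(i)g(h(i))$.*

*(c) Let $p(j)=2^{-b(j)}$. For every set $F=\{i:h(i)>c\}$, we have $p\big(S^*\setminus\mathrm{Gr}(w,F)\big)\le2m(F)$.*

## 3 The TS-Matroid Algorithm

Let $N_t(i)$ be the number of observations of item $i$ before round $t$, and let $\hat w_t(i)$ be their mean.

> **Algorithm 1: TS-Matroid**
>
> Set $a(i)=8\sqrt{b(i)}$ for all $i$. In each round $t=1,2,\dots$:
>
> 1. Draw one seed $Z_t$, the absolute value of a standard Gaussian.
> 2. Set $\theta_t(i)=\infty$ if $N_t(i)=0$. Otherwise set
> $$\theta_t(i)=\max\big\{v\ge\hat w_t(i):2N_t(i)\,d(\hat w_t(i),v)\le(Z_t+a(i))^2\big\}+\frac1{\sqrt{N_t(i)}}.$$
> 3. Play $S_t=\mathrm{Gr}(\theta_t,\emptyset)$ and update the counts and means.

In model (G), the sample is simply $\theta_t(i)=\hat w_t(i)+(Z_t+a(i)+1)/\sqrt{N_t(i)}$. In model (B), the divergence scales the seed by approximately the empirical standard deviation, as in TS-Cascade. As there, the samples are not exact posterior draws.

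**Theorem 3.1 (Problem-independent).** *In both models, for every matroid, every instance and every $T\ge1$, TS-Matroid satisfies $\mathrm{Reg}(T)\le C\,\Gamma_T$.*

**Table 1.** Guarantees for matroid bandits. A dash means that we know of no such guarantee in the cited work.

| Reference | Matroids | Problem-independent bound | Exact asymptotic constant |
|---|---|---|---|
| Theorems 3.1 and 4.1 | all | $O(\Gamma_T)$ | yes |
| Kveton et al. (2014) | all | $O(\sqrt{KLT\log T})$ | – |
| Audibert et al. (2014) | all | $O(\sqrt{KLT})$ | – |
| Zimmert et al. (2019) | all | shown tight for uniform matroids | – |
| Komiyama et al. (2015) | uniform | – | yes |
| Talebi and Proutiere (2016) | all | – | yes |
| Theorem 5.1 (lower bound) | all | $\Omega(\Gamma_T)$ | |

The algorithm uses neither $T$ nor $t$, and it does not use the values $x(i)$ of the light items. The shared seed adapts to them automatically. Sharing cannot be dropped: with one independent seed per item, the same rule loses a factor $\sqrt{\log L}$ already when $K=1$ (Appendix B.5).

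We now prove Theorem 3.1. The successive observations of item $i$ are i.i.d., because the decision to play $i$ precedes its reward. Pad them with independent copies, and let $\hat w_{i,n}$ be the mean of the first $n$. Measure underestimation by

$$
\zeta_{i,n}=\sqrt{2n\,d(\hat w_{i,n},w(i))}\ \text{ if }\hat w_{i,n}<w(i),\qquad\zeta_{i,n}=0\ \text{ otherwise}.
$$

When $n=N_t(i)\ge1$, the definition of $\theta_t$ and the bound $d(u,v)\ge(u-v)^2/2$ give

$$
w(i)-\frac{\zeta_{i,n}}{\sqrt n}\le\theta_t(i)\le\hat w_{i,n}+\frac{Z_t+a(i)+1}{\sqrt n},\tag{3.1}
$$

$$
\zeta_{i,n}\le Z_t+a(i)\ \Longrightarrow\ \theta_t(i)\ge w(i)+\frac1{\sqrt n}.\tag{3.2}
$$

For $z\ge0$, the seed satisfies

$$
\Pr[Z_t\ge z]\le2e^{-z^2/2},\qquad\pi(z):=\Pr[z\le Z_t<z+1]\ge\tfrac12e^{-(z+1)^2/2}.\tag{3.3}
$$

The first lemma says that optimistic optimal items can only be displaced by equally many overestimated items. It is a form of the substitutability of the greedy algorithm (see Fleiner, 2003).

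**Lemma 3.2.** *Let $u\in\mathbb R^L$, $\theta\in(\mathbb R\cup\{\infty\})^L$, $\delta>0$ and $H=\{i:\theta(i)\ge u(i)+\delta\}$. For every $F\subseteq[L]$,*

$$
|\mathrm{Gr}(\theta,F)\cap H|\ge|\mathrm{Gr}(u,F)\cap H|.
$$

*Proof.* Let $u'(i)=\max\{\theta(i),u(i)+\delta\}$. Passing from $u+\delta$ to $u'$ fixes the value of each $i\notin H$ and lowers no value, so such an item only gains predecessors. Hence $\mathrm{Gr}(u',F)\setminus H\subseteq\mathrm{Gr}(u,F)\setminus H$. The two greedy sets have equal size, so $|\mathrm{Gr}(u',F)\cap H|\ge|\mathrm{Gr}(u,F)\cap H|$.

Passing from $\theta$ to $u'$ fixes the value of each $i\in H$ and lowers no value. Hence $\mathrm{Gr}(u',F)\cap H\subseteq\mathrm{Gr}(\theta,F)\cap H$. ∎

The second lemma limits how often an overestimated item is played. Let $U_i(z,\delta)$ be the number of rounds $t\le T$ with $i\in S_t$, $Z_t\le z$ and $\theta_t(i)\ge w(i)+\delta$.

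**Lemma 3.3.** *Let $z\ge0$, $\delta\in(0,1]$ and $r=a(i)+z+1$. For every event $\mathcal A$,*

$$
\mathbb E[U_i(z,\delta)\mathbf 1_{\mathcal A}]\le\delta^{-2}\big(5r^2\Pr[\mathcal A]+9e^{-r^2/2}\big).
$$

*In particular, $\mathbb E\,U_i(z,\delta)\le C(z+1)^2b(i)/\delta^2$.*

The third lemma classifies underestimates. For integers $k\ge1$ and $s\ge0$, item $j$ has *type $(k,s)$* in round $t$ if $n=N_t(j)$ satisfies

$$
4^s\le n<4^{s+1},\qquad\zeta_{j,n}>a(j),\qquad k-1<\zeta_{j,n}-a(j)/2\le k.
$$

The type is determined before $Z_t$ is drawn. An item without a type has $\theta_t(j)\ge w(j)$ by (3.2). An item of type $(k,s)$ has $\zeta_{j,n}\le2k$, so (3.1) and (3.2) give

$$
w(j)-\theta_t(j)\le2k\,2^{-s},\qquad\text{and}\qquad\theta_t(j)\ge w(j)+2^{-s-1}\ \text{ if }Z_t\ge k.\tag{3.4}
$$

**Lemma 3.4.** *Let $\mathcal A_{j,k,s}$ be the event that $j$ ever has type $(k,s)$. Then $\Pr[\mathcal A_{j,k,s}]\le C\,p(j)\,e^{-k}\pi(k)$.*

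To decompose the regret, pair each $i\in S_t\setminus S^*$ with a distinct $j\in S^*\setminus S_t$ such that $S_t-i+j$ is a basis (Theorem A.1). The greedy algorithm rejected $j$, so all other items of the unique circuit in $S_t+j$ precede $j$. This circuit contains $i$, so $\theta_t(i)\ge\theta_t(j)$. Since also $w(j)-w(i)\le1$,

$$
\mathrm{Reg}(T)\le\mathbb E\sum_{t=1}^T\sum_{i\in S_t\setminus S^*}\min\{1,(\theta_t(i)-w(i))_+\}+\mathbb E\sum_{t=1}^T\sum_{j\in S^*}(w(j)-\theta_t(j))_+.\tag{3.5}
$$

**The first term.** Fix an integer $k\ge0$ and consider the rounds with $Z_t\in[k,k+1)$. Each summand is at most

$$
2^k\tau(i)+\int_{\min\{1,2^k\tau(i)\}}^1\mathbf 1\{\theta_t(i)\ge w(i)+\delta\}\,\mathrm d\delta.
$$

The set $S_t\setminus S^*$ is both independent and coindependent, so Lemma 2.1(a) gives $\tau(S_t\setminus S^*)\le\Gamma_T/T$. By (3.3), the terms $2^k\tau(i)$ contribute at most $2^{k+1}e^{-k^2/2}\Gamma_T$ in expectation. This step uses that all items have the same seed.

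By Lemma 3.3, the integrals contribute at most

$$
C(k+2)^2\,2^{-k}\sum_{i\notin S^*:\,\tau(i)<1}\frac{b(i)}{\tau(i)}\le C(k+2)^2\,2^{-k}\,\Gamma_T.
$$

The inequality is Lemma 2.1(b), since $b(i)/\tau(i)=\frac{b(i)}{h(i)}T\tau(i)$ when $\tau(i)<1$. Summing over $k$ bounds the first term by $C\Gamma_T$.

**The second term.** We split $S^*$ into groups, and give each group a fixed set of competitors to which its delays are charged. Let $V=\lfloor\log_4T\rfloor$ and $F_v=\{i:h(i)>4^v\}$, so that $F_{-1}=[L]$. For $0\le v\le V$, define

$$
J_v=\mathrm{Gr}(w,F_v)\setminus\mathrm{Gr}(w,F_{v-1}),\qquad Q_v=[L]\setminus\big(F_v\cup\mathrm{Gr}(w,F_v)\big).
$$

The groups $J_0,\dots,J_V$ and $J_\infty=S^*\setminus\mathrm{Gr}(w,F_V)$ partition $S^*$.

Let $\Phi_v=\sum_im(i)\min\{h(i),4^v\}$. The set $Q_v$ is coindependent, and $h\le4^v$ on it. Parts (c) and (b) of Lemma 2.1 therefore give

$$
p(J_v)\le2m(F_{v-1})\le8\cdot4^{-v}\Phi_v,\qquad b(Q_v)\le\Phi_v.\tag{3.6}
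$$

Let $X_{v,k,s}$ count the pairs $(t,j)$ such that $t\le T$ and $j\in J_v$ has type $(k,s)$ in round $t$. We bound its mean in two ways. First, Lemma 3.4 gives, also for $v=\infty$,

$$
\mathbb E X_{v,k,s}\le C\,T\,p(J_v)\,e^{-k}\pi(k).\tag{3.7}
$$

For the second bound, let $v\le V$. The seed is independent of the types, so $\pi(k)\,\mathbb EX_{v,k,s}$ is the expected number of counted pairs with $Z_t\in[k,k+1)$. We split these pairs according to whether $j\in S_t$.

An item $j$ is played at most $4^{s+1}\mathbf 1_{\mathcal A_{j,k,s}}$ times while it has type $(k,s)$.

For the unplayed items, let $H=\{i:\theta_t(i)\ge w(i)+2^{-s-1}\}$. By (3.4), all items of type $(k,s)$ lie in $H$ simultaneously. Apply Lemma 3.2 with $F=F_v$, and cancel the items common to both sides. Since $\mathrm{Gr}(\theta_t,F_v)\subseteq S_t\setminus F_v$, we obtain

$$
|(J_v\cap H)\setminus S_t|\le\big|(\mathrm{Gr}(\theta_t,F_v)\cap H)\setminus\mathrm{Gr}(w,F_v)\big|\le|S_t\cap Q_v\cap H|.
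$$

The unplayed pairs thus number at most $\sum_{i\in Q_v}U_i(k+1,2^{-s-1})$. Lemmas 3.3 and 3.4 now give

$$
\mathbb EX_{v,k,s}\le C\,4^sp(J_v)e^{-k}+C\,4^sk^2\,b(Q_v)/\pi(k).\tag{3.8}
$$

By (3.4), the group $J_v$ contributes at most $\sum_{k,s}2k\,2^{-s}\,\mathbb EX_{v,k,s}$ to (3.5), and only $s\le V$ occurs. By (3.7) and (3.8), this is at most

$$
C\sum_{k\ge1}k\sum_{s=0}^V\Big[2^sp(J_v)e^{-k}+\min\Big\{2^{-s}Tp(J_v)e^{-k}\pi(k),\ \frac{2^sk^2b(Q_v)}{\pi(k)}\Big\}\Big].
$$

We use the elementary inequality

$$
\sum_{s\ge0}\min\{\alpha2^{-s},\beta2^s\}\le4\sqrt{\alpha\beta}.\tag{3.9}
$$

The factor $\pi(k)$ cancels, and the sum over $k$ converges. By (3.6), the contribution of $J_v$ is at most

$$
C\sqrt T\Big(p(J_v)+\sqrt{p(J_v)\,b(Q_v)}\Big)\le C\sqrt T\,2^{-v}\Phi_v.
$$

**Combining the groups.** By (3.9) and $2^V\le\sqrt T$,

$$
\sum_{v=0}^V2^{-v}\min\{h(i),4^v\}\le4\min\{\sqrt{h(i)},\sqrt T\}=4\sqrt T\,\tau(i).
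$$

Hence $J_0,\dots,J_V$ contribute at most $C\Gamma_T$ in total.

For $J_\infty$, we use (3.7) alone. With Lemma 2.1(c), its contribution is at most $CTp(J_\infty)\le CTm(F_V)$. This is at most $C\Gamma_T$, because $\tau\ge1/2$ on $F_V$. This completes the proof of Theorem 3.1. ∎

**Remark 3.5.** One may skip the computation of $x$ and set $a(i)=8$ for all $i$. Lemma 2.1 and the proof above remain valid when every item is treated as light. The resulting bound is $C\sum_i\sqrt{Tx(i)}\le C\sqrt{KLT}$, and Theorem 4.1 below is unaffected.

## 4 Asymptotic optimality of TS-Matroid

Define the gap $\Delta(i)=w(S^*)-\max_{S\ni i}w(S)$, where $S$ ranges over bases. Let $\bar w(i)=w(i)+\Delta(i)$, which is the mean that $i$ needs in order to enter an optimal basis. If $i\notin S^*$ and $j\ne i$ lies in the circuit of $S^*+i$, then $S^*-j+i$ is a basis, and so

$$
\bar w(i)\le w(j).\tag{4.1}
$$

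An algorithm is *consistent* if its regret is $o(T^\alpha)$ for every $\alpha>0$ on every canonical instance with means in $(0,1)$.

**Theorem 4.1 (Problem-dependent).** *In both models, if $w\in(0,1)^L$, then TS-Matroid satisfies*

$$
\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\le\sum_{i:\,\Delta(i)>0}\frac{\Delta(i)}{d(w(i),\bar w(i))}.
$$

*On canonical instances, $\liminf\mathrm{Reg}(T)/\log T$ is at least this sum for every consistent algorithm.*

The second statement is the classical lower bound (Anantharam et al., 1987; Talebi and Proutiere, 2016). Appendix B.4 recalls its proof, which covers both models and ties.

For the first statement, fix $\varepsilon>0$ so small that:

- $\bar w(i)+\varepsilon<1$ for all $i$, which is possible by (4.1);
- $3\varepsilon$ is smaller than every positive gap;
- no basis $S$ has $0<w(S^*)-\bar w(S)\le2K\varepsilon$.

In this section, $O(\cdot)$ may depend on $M$, $w$ and $\varepsilon$, but not on $T$.

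**Lemma 4.2.** *For $j\in S^*$, the expected number of rounds with $\theta_t(j)<w(j)-\varepsilon$ is $O(1)$.*

*Proof.* In such a round, $j$ has a type $(k,s)$ with $2^s<2k/\varepsilon$, by (3.4).

Suppose that $j$ has type $(k,s)$ and $Z_t\in[k,k+1)$. By (3.4) and Lemma 3.2 with $F=\emptyset$, some $i\in S_t$ has $\theta_t(i)\ge w(i)+2^{-s-1}$. The expected number of rounds in which $j$ has this type is therefore at most

$$
\frac1{\pi(k)}\sum_{i=1}^L\mathbb E\big[U_i(k+1,2^{-s-1})\mathbf 1_{\mathcal A_{j,k,s}}\big]\le C\,4^sk^2e^{-k}\,b([L]).
$$

Here we used Lemmas 3.3 and 3.4, together with $e^{-r^2/2}\le2e^{-k}\pi(k)$ for $r\ge k+10$. The sum over all $k$ and all $s$ with $2^s<2k/\varepsilon$ is finite. ∎

The next lemma shows that the sample of a played item rarely overshoots the level $\bar w(i)$. The reason is that a much more likely seed already causes useful exploration.

**Lemma 4.3.** *For every $i$, the expected number of rounds with $i\in S_t$ and $\theta_t(i)>\bar w(i)+\varepsilon$ is $O(1)$.*

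*Proof.* By continuity, there are $\eta\in(0,\varepsilon/4)$ and $0<\gamma_1<\gamma_2$ such that $|u-w(i)|\le\eta$ implies

$$
d(u,\bar w(i)+\varepsilon/4)\le\gamma_1<\gamma_2\le d(u,\bar w(i)+\varepsilon/2).
$$

Let $n_0=\max\{4/\varepsilon^2,a(i)^2/(2\gamma_2)\}$. Item $i$ is played at most once at each value of its count. By Theorem A.2, the expected number of its plays with $N_t(i)<n_0$ or $|\hat w_t(i)-w(i)|>\eta$ is $O(1)$.

For $n\ge n_0$, let $R_n$ count the rounds $t\le T$ with $N_t(i)=n$ and $|\hat w_t(i)-w(i)|\le\eta$. Put $z_n=\sqrt{2n\gamma_1}$. In these rounds, $Z_t\ge z_n$ implies $\theta_t(i)\ge\bar w(i)+\varepsilon/4$.

Let $w'$ agree with $w$, except that $w'(i)=\bar w(i)+\varepsilon/8$. Then $i$ lies in every optimal basis for $w'$. Apply Lemma 3.2 with $u=w'$, $\delta=\varepsilon/8$ and $F=\emptyset$. In each of these rounds with $Z_t\ge z_n$, some $l\in S_t$ has $\theta_t(l)\ge w(l)+\varepsilon/8$. Thus

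$$
\pi(z_n)\,\mathbb ER_n\le\sum_{l=1}^L\mathbb E\,U_l(z_n+1,\varepsilon/8)=O(n).
$$

On the other hand, $\theta_t(i)>\bar w(i)+\varepsilon$ requires $Z_t\ge\sqrt{2n\gamma_2}-a(i)$ in these rounds. By (3.3), the expected number of them with such a seed is at most

$$
O(n)\exp\Big(\tfrac12(z_n+1)^2-\tfrac12\big(\sqrt{2n\gamma_2}-a(i)\big)^2\Big)=e^{-(\gamma_2-\gamma_1)n+O(\sqrt n)}.
$$

This is summable in $n$. ∎

Call round $t\le T$ *regular* if $Z_t\le\sqrt{2\log T}$ and neither lemma's event occurs for any item. The expected number of other rounds is $O(1)$, and each costs at most $K$.

In a regular round, $\theta_t(S_t)\ge\theta_t(S^*)$ implies $w(S^*)-\bar w(S_t)\le2K\varepsilon$. By the choice of $\varepsilon$, this difference is at most zero. The regret of the round is therefore at most $\sum_{i\in S_t}\Delta(i)$.

Suppose that $\Delta(i)>0$ and $i$ is played in a regular round. Since $i$ is not spanned by its predecessors, some $j\neq i$ in the circuit of $S^*+i$ has $\theta_t(j)\le\theta_t(i)$. By (4.1), $\theta_t(i)\ge\bar w(i)-\varepsilon$.

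Apart from $O(1)$ plays in expectation, we also have $N_t(i)\ge\varepsilon^{-2}$ and $\hat w_t(i)\le w(i)+\varepsilon$. The definition of $\theta_t(i)$ then forces

$$
N_t(i)\le\frac{(\sqrt{2\log T}+a(i))^2}{2\,d(w(i)+\varepsilon,\ \bar w(i)-2\varepsilon)}.
$$

So the right-hand side plus $O(1)$ bounds the expected number of regular plays of $i$. Multiply by $\Delta(i)$, sum over $i$ and divide by $\log T$. Letting $T\to\infty$ and then $\varepsilon\to0$ proves the upper bound of Theorem 4.1. ∎

## 5 Lower bound on the regret for every matroid

**Theorem 5.1 (Problem-independent).** *In both models, for every matroid, every $T\ge1$ and every algorithm, which may know $T$, some canonical instance has $\mathrm{Reg}(T)\ge\Gamma_T/6912$.*

We hide a few good items among the light ones, or a few bad items among the heavy ones. The perturbations are centered, so the agent gains nothing by favouring one part of the matroid.

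### First step: a random instance

Let $I$ be the set of light items or the set of heavy items, whichever contributes more to $\Gamma_T$. Put $c=1/144$. Set $\epsilon(i)=c\,\tau(i)$ for $i\in I$, and $\epsilon(i)=0$ otherwise. Then

$$
G:=\sum_{i\in I}\epsilon(i)m(i)\ge\frac{c\,\Gamma_T}{2T}.
$$

Draw independent marks $\xi_i\sim\mathrm{Bern}(m(i)/2)$, and set

$$
w(i)=\tfrac12\pm\epsilon(i)\big(\xi_i-m(i)/2\big),
$$

with the plus sign in the light case and the minus sign in the heavy case. All means lie in $[1/4,3/4]$, where $d(u,v)\le6(u-v)^2$.

In the light case, let $M'=M$, $x'=x$ and $Y_t=S_t$. In the heavy case, let $M'$ be the dual matroid, $x'=\mathbf 1-x$ and $Y_t=[L]\setminus S_t$. In both cases, $Y_t$ is a basis of $M'$, the vector $x'$ is the minimum-norm point for $M'$, and $x'=m$ on $I$. The regret of round $t$ equals $\max_Yf(Y)-f(Y_t)$, where $Y$ ranges over bases of $M'$ and

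$$
f(Y)=\sum_{i\in Y}\epsilon(i)\big(\xi_i-m(i)/2\big).
$$

### Second step: the value of the best basis

**Lemma 5.2.** $\mathbb E\max_Yf(Y)\ge G/12$.

*Proof.* Let $E_1,E_2,\dots$ be the level sets of $x'$, in increasing order of value. Let $M_l$ be the minor of $M'$ on $E_l$ obtained by contracting the earlier sets and deleting the later ones. Write $\mathrm{rk}_l$ for its rank function. A union of bases of the minors $M_l$ is a basis of $M'$.

By (2.1) for $M'$, the rank of $M_l$ is $K_l=x'(E_l)$. Since $x'$ lies in the base polytope of $M'$, we also have $x'(A)\le\mathrm{rk}_l(A)$ for all $A\subseteq E_l$.

Fix $E_l\subseteq I$ and let $R$ be its set of marked items. We use a standard sampling argument (compare Chekuri et al., 2014), with spans taken in $M_l$. The items $i\in R$ that are not spanned by $R-i$ form an independent set. Hence

$$
\mathbb E\,\mathrm{rk}_l(R)\ge\sum_{i\in E_l}\frac{x'(i)}2\Pr[i\notin\mathrm{span}(R-i)]\ge\frac12\mathbb E\,x'(E_l\setminus\mathrm{span}R)\ge\frac12\big(K_l-\mathbb E\,\mathrm{rk}_l(R)\big).
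$$

It follows that $\mathbb E\,\mathrm{rk}_l(R)\ge K_l/3$.

Choose a basis of $M_l$ with $\mathrm{rk}_l(R)$ marked items. On $E_l$, the function $\epsilon$ has a constant value $\epsilon_l$, and $m/2\le1/4$. This basis thus contributes at least $\epsilon_lK_l(1/3-1/4)$ to $f$ in expectation. Level sets outside $I$ contribute zero, and $\sum_{E_l\subseteq I}\epsilon_lK_l=G$. ∎

### Third step: change of measure

Let $t$ be uniform on $\{1,\dots,T\}$ and independent of everything else.

**Lemma 5.3.** $\mathbb Ef(Y_t)\le6c\,G$.

*Proof.* Fix $i\in I$, and write $m=m(i)$ and $h=h(i)$. Let $P_0$ and $P_1$ be the joint laws of the other marks and the interaction, given $\xi_i=0$ and $\xi_i=1$ respectively. Put $\alpha=P_1[i\in Y_t]$ and $\beta=P_0[i\in Y_t]$. We claim that

$$
m(\alpha-\beta)\le6c(m+\beta).\tag{5.1}
$$

Note that $T\epsilon(i)^2\le c^2h$.

In the light case, item $i$ is observed $T\beta$ times in expectation under $P_0$, and $h=1/m$. The chain rule gives $\mathrm{KL}(P_0,P_1)\le6c^2\beta/m$. By Pinsker's inequality, $m(\alpha-\beta)\le c\sqrt{3m\beta}$, which implies (5.1).

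In the heavy case, item $i$ is observed at most $T$ times, so $\mathrm{KL}(P_1,P_0)\le6c^2h$. Theorem A.3 with $\lambda=ch$ gives

$$
\lambda\alpha\le6c^2h+\beta(e^\lambda-1)\le6c^2h+\beta\lambda+\beta\lambda^2e^\lambda/2.
$$

We have $he^{ch}/2\le e^{(c+1/2)h}\le2^h=1/m$. Dividing by $\lambda$ therefore gives $\alpha-\beta\le6c+c\beta/m$, which again implies (5.1).

Since $(1-m/2)\beta\le\Pr[i\in Y_t]$, inequality (5.1) yields

$$
\mathbb E\big[(\xi_i-m/2)\mathbf 1\{i\in Y_t\}\big]=\tfrac m2\big(1-\tfrac m2\big)(\alpha-\beta)\le3c\big(m+\Pr[i\in Y_t]\big).
$$

Multiplying by $\epsilon(i)$ and summing gives $\mathbb Ef(Y_t)\le3c\,(G+\mathbb E\,\epsilon(Y_t))$. Lemma 2.1(a), applied to $Y_t\cap I$, gives $\epsilon(Y_t)\le G$. ∎

### Fourth step: combining the bounds

By Lemmas 5.2 and 5.3, the regret averaged over the marks is at least

$$
T\Big(\frac1{12}-6c\Big)G=\frac{TG}{24}\ge\frac{\Gamma_T}{6912}.
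$$

Some realization of the marks has at least this regret, which proves Theorem 5.1. ∎

## 6 Summary and Future work

The minimax regret of every matroid bandit is $\Theta(\Gamma_T)$ at every horizon. One anytime algorithm attains this rate and the exact asymptotic constant, with one random number and one greedy call per round.

Several questions remain. We did not optimize the constants, and the shifts $a(i)$ are probably much larger than practice requires. Our problem-dependent bound is asymptotic, and a sharp finite-time version is open. Lastly, Lemma 3.2 relies on the greedy algorithm, so action sets such as matchings and paths need a different argument.

## Appendix A. Useful theorems

**Theorem A.1 (Brualdi, 1969).** *For bases $S,S'$ of a matroid, there is a bijection $\sigma:S\setminus S'\to S'\setminus S$ such that $S-i+\sigma(i)$ is a basis for every $i\in S\setminus S'$.*

**Theorem A.2 (Chernoff–Hoeffding bounds; Hoeffding, 1963; see also Ménard and Garivier, 2017).** *In both models, for $\delta>0$, real $N>0$, and $u<w(i)$ in the domain of $d$,*

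$$
\Pr[\pm(\hat w_{i,n}-w(i))\ge\delta]\le e^{-n\delta^2/2},\qquad\Pr[\exists\,n\ge N:\hat w_{i,n}\le u]\le e^{-N\,d(u,w(i))}.
$$

The second bound is Ville's inequality applied to the exponential supermartingale of the Chernoff argument.

**Theorem A.3 (Donsker–Varadhan inequality for an event).** *For probability measures $P,Q$, an event $\mathcal A$ and $\lambda>0$,*

$$
\lambda P[\mathcal A]\le\mathrm{KL}(P,Q)+\log\big(1+Q[\mathcal A](e^\lambda-1)\big).
$$

## Appendix B. Remaining proofs

### B.1 Proof of (2.1) and Lemma 2.1

By first-order optimality, $x$ minimizes $y\mapsto\langle x,y\rangle$ over the base polytope. Every basis in a convex decomposition of $x$ therefore has minimum weight for the weights $x$. Such a basis has exactly $\mathrm{rk}(D)$ items in $D=\{i:x(i)\le c\}$. Averaging gives (2.1).

(a) If $A$ is independent, then $|A\cap D|\le x(D)$. If $A$ is disjoint from a basis $S$, then

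$$
|A\setminus D|\le L-|D|-|S\setminus D|\le L-|D|-(K-\mathrm{rk}(D))=\sum_{i\notin D}(1-x(i)).
$$

For $y\ge0$, the light items with $g(h(i))>y$ form a set of the form $D$. The heavy items with $g(h(i))>y$ form the complement of such a set. Integrating the corresponding inequality over $y$ proves (a).

(b) The ratio $b(i)/h(i)$ equals $m(i)$ for light items and $1$ for heavy items. Apply (a) to the heavy part of $A$.

(c) Let $F^{\rm l}$ and $F^{\rm h}$ be the light and heavy parts of $F$. Part (a), with $g$ an indicator, gives $\mathrm{rk}(F^{\rm l})\le m(F^{\rm l})$ and $|F^{\rm h}\setminus S^*|\le m(F^{\rm h})$.

The set $S^*\setminus\mathrm{Gr}(w,F)$ has $\mathrm{rk}(F)\le\mathrm{rk}(F^{\rm l})+|F^{\rm h}|$ items. It contains $S^*\cap F^{\rm h}$, on which $p=m$, and these items contribute at most $m(F)$. The others number at most $\mathrm{rk}(F^{\rm l})+|F^{\rm h}\setminus S^*|\le m(F)$, and each has $p\le1$. ∎

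### B.2 Proof of Lemma 3.3

Each value $n=N_t(i)$ occurs in at most one play of $i$. At most $1+4r^2/\delta^2\le5r^2/\delta^2$ values satisfy $n\le4r^2/\delta^2$.

For larger $n$, a counted round has $\hat w_{i,n}\ge w(i)+\delta/2$ by (3.1). By Theorem A.2, the expected number of such $n$ is at most

$$
\sum_{n>4r^2/\delta^2}e^{-n\delta^2/8}\le(1+8/\delta^2)e^{-r^2/2}\le9\delta^{-2}e^{-r^2/2}.
$$

This proves the first claim. The second follows from $r\le9(z+1)\sqrt{b(i)}$. ∎

### B.3 Proof of Lemma 3.4

Let $z\ge1$. Since $(1+z^{-2})^{z^2}\ge2$, the interval $[4^s,4^{s+1})$ is covered by $\lceil2z^2\rceil$ intervals of the form $[N,(1+z^{-2})N)$. On one such interval, $\zeta_{j,n}\ge z$ implies

$$
\hat w_{j,n}<w(j)\qquad\text{and}\qquad N\,d(\hat w_{j,n},w(j))\ge\frac{z^2}{2(1+z^{-2})}\ge\frac{z^2-1}2.
$$

Theorem A.2 and a union bound give

$$
\Pr\big[\exists\,n\in[4^s,4^{s+1}):\zeta_{j,n}\ge z\big]\le5z^2e^{-z^2/2}.
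$$

Write $b=b(j)$. Type $(k,s)$ requires $\zeta_{j,n}>k-1+4\sqrt b\ge z$, where we take $z=k+1+2\sqrt b$. For this $z$,

$$
z^2\le16k^2b,\qquad z^2/2\ge(k+1)^2/2+2k+2b.
$$

By (3.3), the probability is at most $160\,k^2e^{-2k}\,be^{-2b}\,\pi(k)\le160\,e^{-k}\,2^{-b}\,\pi(k)$. ∎

### B.4 Proof of the lower bound in Theorem 4.1

Theorem A.1, applied with $S^*$ as the first basis, shows that $w(S^*)-w(S)\ge\sum_{i\in S}\Delta(i)$ for every basis $S$. Hence $\mathrm{Reg}(T)\ge\sum_i\Delta(i)\,\mathbb EN_{T+1}(i)$.

Fix $i$ with $\Delta(i)>0$, and write $N=N_{T+1}(i)$. Obtain $w'$ from $w$ by raising $w(i)$ to $\bar w(i)+\eta<1$, where $\eta>0$. Item $i$ lies in no optimal basis for $w$ and in every optimal basis for $w'$. By consistency, $\mathbb E_wN$ and $\mathbb E_{w'}[T-N]$ are $o(T^\alpha)$ for all $\alpha>0$.

Let $\mathrm{kl}$ be the Bernoulli divergence. The chain rule and data processing (Garivier et al., 2019) give

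$$
\mathbb E_w[N]\,d(w(i),w'(i))\ge\mathrm{kl}\Big(\frac{\mathbb E_wN}T,\frac{\mathbb E_{w'}N}T\Big)\ge(1-o(1))\log T.
$$

Let $\eta\to0$ and sum over $i$. ∎

### B.5 Independent seeds are not minimax optimal

This is the argument of Agrawal and Goyal (2017), applied to Algorithm 1 with an independent seed for each item. Take $K=1$, $L$ large and $T\ge L\log L$, so that $\Gamma_T=\sqrt{LT}$. In model (G), let the rewards be deterministic, with $w(1)=\Delta=\frac14\sqrt{L\log L/T}$ and all other means zero.

Consider a round $t\in(T/2,T]$ with $N_t(1)\ge T/4$. With probability at least $1/2$, the seed of item 1 is at most $1$, so that $\theta_t(1)\le\Delta+20/\sqrt T$.

At least $L/2-1$ other items have counts at most $2T/L$. By (3.3), with probability at least $1/2$ one of them has a seed above $\sqrt{\log L}$. Its sample then exceeds $\sqrt{L\log L/(2T)}>\Delta+20/\sqrt T$. So the round is suboptimal with probability at least $1/4$.

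If instead $N_t(1)<T/4$, then at least $T/4-1$ earlier rounds were suboptimal. The expected number of suboptimal rounds is therefore $\Omega(T)$, and the regret is $\Omega(\sqrt{LT\log L})$. ∎
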